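\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\emb}[1]{\boldsymbol{#1}}
\newcommand{\bp}{\emb{p}}
\newcommand{\bu}{\emb{u}}
\newcommand{\bv}{\emb{v}}
\newcommand{\be}{\emb{e}}
\newcommand{\bs}{\emb{s}}
\newcommand{\by}{\emb{y}}
\newcommand{\bpi}{\emb{\pi}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\indic}[1]{\mathbb{I}\{#1\}}
\newcommand{\QMDP}{$\text{Q}_{\text{MDP}}$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{Lower Bounds for Energy-Efficient Target Tracking\\ by Counting Active Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bounds of Atia, Veeravalli and Fuemmeler on the cost of scheduling sensors to track a target. The target follows an uncontrolled Markov chain on finitely many locations until it leaves the network, and all sensors have the same energy cost. Their main bound concerns Hamming tracking cost and observations in white Gaussian noise. It was derived through a weighted splitting of the tracking error, one Bellman equation per sensor, and one linear program per location. We replace these steps by conditioning on the previous location and a pigeonhole argument: if $q$ sensors are active, then one of the $q+1$ most useful sensors is not. The resulting bound is explicit and never smaller than the original one. In a two-sensor example it is strictly larger and equals the optimal cost. The same conditioning proves their bound for sensors with non-overlapping cells.
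\end{abstract}

\section{Introduction}
A battery-powered sensor network lasts longer when most of its nodes are off, but it then loses its target more often. The best compromise is the solution of a Partially Observable Markov Decision Process (POMDP) and can rarely be computed. Practical schedules are therefore judged against lower bounds on the optimal cost.

Atia, Veeravalli and Fuemmeler \cite{avf} obtained two such bounds. Their paper has no numbered theorems, and we take these bounds \cite[Sec.~III-D]{avf} as its main theorem. The first says that, for non-overlapping sensing cells, the \QMDP{} value function lies below the optimal cost. The second and principal one concerns finitely many locations, Gaussian observations and Hamming cost, where the tracking error couples the sensors. To derive it, they bound the error by pairwise tests, compare each action with the actions that omit at most one sensor, and split the error among the sensors with convex weights. They then assume that the target becomes observable after each control, write a Bellman equation for each sensor, solve these recursions, and optimize the weights by linear programming.

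The observable-after-control assumption was used earlier for sensor sleeping by Fuemmeler and Veeravalli \cite{fv}. The companion paper \cite{fav} carries the Gaussian argument over to sensors with sleep timers, a different problem that we do not treat. The \QMDP{} approximation is due to Littman et al.\ \cite{qmdp}. For finite discounted POMDPs, Hauskrecht \cite{hauskrecht} proves that it bounds the optimal value by comparing dynamic programming updates, and tighter bounds follow when the state is revealed with a delay \cite{hauskrecht,krale}. Brown et al.\ \cite{bss} give a general theory of bounds obtained by supplying extra information. Zois and Mitra \cite{zois} study tracking with sensing costs under a mean-squared error criterion. We know of no derivation of the Gaussian bound other than the one in \cite{avf,fav}.

Our aim is to prove both bounds of \cite{avf}, under the same assumptions, without dynamic programming and without splitting the Gaussian tracking error. Two observations suffice. First, scheduling does not move the target, so each time step can be bounded on its own. Second, the energy cost depends only on the number of active sensors, and that number alone forces a certain error. This gives a bound that is evaluated by sorting, and one further inequality shows that it dominates the linear program.

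Several ingredients are borrowed. Revealing the previous location is the \QMDP{} idea. The pairwise error quantities and the comparison with actions that omit one sensor come from \cite{avf}. They rest on standard detection theory \cite{poor} and on the principle that extra data can be ignored \cite{blackwell}. Our contribution is the counting argument, the stronger bound it yields, and the shorter route. Every ingredient is proved below.

Section~\ref{sec:problem} sets up the two models, and Section~\ref{sec:bounds} states and proves the bounds. Section~\ref{sec:results} compares the old and new bounds in an example, and Section~\ref{sec:conclusions} concludes.

\section{Scheduling Problem}
\label{sec:problem}
We write vectors in bold, $|\emb{x}|$ for the sum of the entries of a nonnegative vector, $\be_i$ for the $i$-th unit row vector, and $\indic{\cdot}$ for an indicator. Inequalities between vectors hold entrywise.

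The target state $b_k$ is a Markov chain on locations $1,\ldots,m$ and an absorbing exit state $\tau$. Let $P$ be the $m\times m$ matrix of transition probabilities between locations. All locations are transient, so $\sum_{k\ge0}P^k=(I-P)^{-1}$ is finite.

There are $n$ sensors. At time $k$ the controller chooses $\bu_k\in\{0,1\}^n$, where $u_{k,\ell}=1$ means that sensor $\ell$ is active at time $k+1$. Given all states, observations and actions up to time $k$, the law of $b_{k+1}$ depends only on $b_k$. Given $b_{k+1}$ as well, the law of the next observation $\bs_{k+1}$ depends only on $(b_{k+1},\bu_k)$. The exit state is always observed. The cost at time $k\ge1$ is
\[
g_k=\indic{b_k\ne\tau}\big(\indic{\text{tracking error at time }k}+c\,|\bu_{k-1}|\big),
\]
where $c>0$ is the energy cost of an active sensor.

\subsection{Simple sensing model}
Here $m=n$, and sensor $\ell$ covers location $\ell$ only. If the sensor covering $b_k$ is active, the controller observes $b_k$. Otherwise it observes an erasure, and a tracking error occurs.

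\subsection{Gaussian observation model}
When the target is at location $j$, an active sensor $\ell$ reports $\mu_j(\ell)$ plus $\mathcal{N}(0,\sigma^2)$ noise, with $\sigma>0$. The noise is independent across sensors and time, and inactive sensors report erasures. The means are arbitrary, which covers the signal-strength model of \cite[eq.~(6)]{avf}. After seeing $\bs_k$ the controller forms an estimate $\hat b_k$, and a tracking error occurs if $\hat b_k\ne b_k$.

\subsection{Optimal cost}
A policy chooses $\bu_k$, and $\hat b_k$ where needed, as measurable functions of the history
\[
I_k=(\bs_0,\ldots,\bs_k,\bu_0,\ldots,\bu_{k-1}).
\]
We regard $I_0$ as fixed and let the row vector $\bp$ be the law of $b_0$ given $I_0$. The optimal cost is
\[
J^*(\bp)=\inf_{\text{policies}}\ \sum_{k\ge1}\Expect[g_k].
\]
Lower bounds on $J^*$ also apply to randomized policies, by conditioning on the random seed.

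\section{Lower Bounds}
\label{sec:bounds}
Let $\bpi\ge\emb{0}$ be a row vector of length $m$ with $|\bpi|\le1$. It stands for the law of the next state, the remaining mass being on $\tau$. Each bound has the form
\begin{equation}
B_h(\bp)=h(\bp P)+\sum_{k\ge1}\sum_{i=1}^m[\bp P^k]_i\,h(\be_iP)
\label{eq:B}
\end{equation}
for some function $h(\bpi)$. For the simple model this function is
\[
S(\bpi)=\sum_{\ell=1}^n\min\{\pi_\ell,\ c|\bpi|\}.
\]

For the Gaussian model and $\bv\in\{0,1\}^n$, define
\[
d_{jr}(\bv)=\frac1\sigma\Big(\sum_{\ell:\,v_\ell=1}\big(\mu_j(\ell)-\mu_r(\ell)\big)^2\Big)^{1/2}
\]
and
\begin{equation}
T(\bpi,\bv)=\sum_j\pi_j\max_{r\ne j}\,Q\!\left(\frac{d_{jr}(\bv)}{2}+\frac{\ln(\pi_j/\pi_r)}{d_{jr}(\bv)}\right).
\label{eq:T}
\end{equation}
Here $Q$ is the standard normal tail, $j$ and $r$ range over the support of $\bpi$, and an empty maximum is $0$. If $d_{jr}(\bv)=0$, the $Q$ term means $\indic{\pi_r>\pi_j}$, which is then the probability of the pairwise error event in \cite{avf}.

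Let $\emb{1}$ activate all sensors and let $\emb{1}_{-\ell}$ activate all but sensor $\ell$. Suppressing the dependence on $\bpi$, put
\[
t_0=T(\bpi,\emb{1}),\qquad t_\ell=T(\bpi,\emb{1}_{-\ell}),\quad \ell=1,\ldots,n.
\]
The linear program of \cite{avf} has the value
\begin{equation}
L(\bpi)=\max_{\emb{\lambda}\ge\emb{0},\ |\emb{\lambda}|\le1}\ \sum_{\ell=1}^n\min\big\{\lambda_\ell t_0+c|\bpi|,\ \lambda_\ell t_\ell\big\}.
\label{eq:L}
\end{equation}
For our bound, rank the sensors by decreasing $t_\ell$, breaking ties arbitrarily. Write $t_{(1)}\ge\cdots\ge t_{(n)}$ for the sorted values, set $t_{(n+1)}=0$, and define
\begin{equation}
H(\bpi)=\min_{q\in\{0,\ldots,n\}}\Big(c|\bpi|\,q+\max\{t_0,\,t_{(q+1)}\}\Big).
\label{eq:H}
\end{equation}

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:problem}, the following hold for every initial law $\bp$ and every $c>0$.
\begin{enumerate}
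\item[(a)] In the simple model, $J^*(\bp)\ge B_S(\bp)$, and $B_S$ is the \QMDP{} value function.
\item[(b)] In the Gaussian model with Hamming cost, $J^*(\bp)\ge B_H(\bp)\ge B_L(\bp)$.
\end{enumerate}
\end{theorem}

The inequality $J^*\ge B_L$ is the Gaussian bound of \cite{avf}. At $\bpi=\be_iP$, our $t_0$ and $t_\ell$ are their $T_1(i,\ell)$ and $T(i,\ell)$, and
\[
B_L(\be_b)=\sum_{i=1}^m\sum_{k\ge0}[\be_bP^k]_i\,L(\be_iP)
\]
is their final expression. For general $\bp$, the value $B_L(\bp)$ is the sum of their per-sensor value functions with the best convex weights. Requiring $|\emb{\lambda}|=1$ in \eqref{eq:L} changes nothing, since the objective is nondecreasing in each weight.

\subsection{Reduction to a single time step}
\label{sec:reduction}
Consider the following single-step problem. An action $\bu$ is fixed, a state $b$ is drawn according to $\bpi$, one observation is made, and the cost is paid once. The estimate, if there is one, is any function of that observation. We claim that \emph{if the expected cost of this problem is always at least $h(\bpi)$, then $J^*\ge B_h$.}

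Fix a policy. Its first step is a single-step problem with $\bpi=\bp P$, so $\Expect[g_1]\ge h(\bp P)$. For $k\ge1$, condition on $I_k$ and on $b_k=i\ne\tau$. Then $\bu_k$ is fixed, $b_{k+1}$ is drawn according to $\be_iP$, and $\hat b_{k+1}$ is a function of $\bs_{k+1}$ alone. This is again a single-step problem, so
\[
\Expect[g_{k+1}\mid I_k,\,b_k=i]\ge h(\be_iP).
\]
If $b_k=\tau$, then $g_{k+1}=0$. Since $\Pr[b_k=i]=[\bp P^k]_i$ under every policy,
\[
\Expect[g_{k+1}]\ge\sum_{i=1}^m[\bp P^k]_i\,h(\be_iP).
\]
Summing over time proves the claim.

\subsection{Bound for the simple model}
The single-step cost of $\bu$ is
\[
\sum_{\ell=1}^n\big((1-u_\ell)\,\pi_\ell+u_\ell\,c|\bpi|\big),
\]
whose minimum over $\bu$ is $S(\bpi)$. Hence $J^*\ge B_S$. The equation defining the \QMDP{} value function \cite[eq.~(15)]{avf} therefore reads $J(\bp)=S(\bp P)+\sum_i[\bp P]_iJ(\be_i)$. Iterating it and using $P^k\to0$ gives $J=B_S$. This proves part~(a).

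\subsection{Bound for the Gaussian model}
\label{sec:gaussian}

\subsubsection{Error of one estimate}
In the single-step problem with action $\bu$, every estimate satisfies
\begin{equation}
\Pr[b\ne\tau,\ \hat b\ne b]\ \ge\ T(\bpi,\bv)\qquad\text{for all }\bv\ge\bu.
\label{eq:test}
\end{equation}
To see this, let $\by$ be the readings that the sensors in $\bv$ would give if all were active. Then $\hat b$ is a function of $\by$. Let $f_j$ be the density of $\by$ at location $j$, with $f_j=1$ on a one-point space if $\bv=\emb{0}$, and put $a_j=\pi_jf_j$. At every $\by$,
\begin{equation}
\sum_{j\ne\hat b}a_j\ \ge\ \sum_ja_j-\max_ja_j\ \ge\ \sum_ja_j\,\indic{a_r>a_j\text{ for some }r},
\label{eq:pointwise}
\end{equation}
because the last sum omits a largest term. Integrating over $\by$ gives
\[
\Pr[b\ne\tau,\ \hat b\ne b]\ \ge\ \sum_j\pi_j\max_{r\ne j}\,\Pr[\pi_rf_r>\pi_jf_j\mid b=j].
\]
Given $b=j$, the variable $\ln(f_r/f_j)$ is Gaussian with mean $-d^2/2$ and variance $d^2$, where $d=d_{jr}(\bv)$. The probability that it exceeds $\ln(\pi_j/\pi_r)$ is the $Q$ term in \eqref{eq:T}, also when $d=0$. This proves \eqref{eq:test}.

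\subsubsection{Counting active sensors}
Suppose that $\bu$ activates $q$ sensors, so that its expected energy cost is $c|\bpi|q$. By \eqref{eq:test} with $\bv=\emb{1}$, its expected tracking cost is at least $t_0$. If $q<n$, one of the $q+1$ highest-ranked sensors is off, say sensor $\ell$. Then $\bu\le\emb{1}_{-\ell}$, so the expected tracking cost is also at least $t_\ell\ge t_{(q+1)}$. The single-step cost is thus at least $H(\bpi)$, and Section~\ref{sec:reduction} gives $J^*\ge B_H$.

\subsubsection{Comparison with the linear program}
Take any feasible $\emb{\lambda}$ and any $q\in\{0,\ldots,n\}$. In \eqref{eq:L}, bound the minimum by its first entry for the $q$ highest-ranked sensors and by its second entry for the others. Since $\emb{\lambda}\ge\emb{0}$ and $|\emb{\lambda}|\le1$,
\[
\sum_{\ell=1}^n\min\big\{\lambda_\ell t_0+c|\bpi|,\ \lambda_\ell t_\ell\big\}\ \le\ c|\bpi|\,q+\max\{t_0,\,t_{(q+1)}\}.
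\]
Hence $L\le H$. The coefficients in \eqref{eq:B} are nonnegative, so $B_L\le B_H$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\begin{remark}
When $d_{jr}(\bv)=0$ and $\pi_j=\pi_r$, one may prefer to give the $Q$ term in \eqref{eq:T} its limiting value $1/2$. The theorem holds under this reading too. For any choice of indices $r(j)\ne j$, the last sum in \eqref{eq:pointwise} can be replaced by
\[
\sum_ja_j\Big(\indic{a_{r(j)}>a_j}+\tfrac12\indic{a_{r(j)}=a_j}\Big).
\]
Indeed, all coefficients are at most $1$. A unique largest $a_j$ has coefficient $0$, and if two or more are largest, each has coefficient at most $1/2$. Choosing $r(j)$ to attain the maximum in \eqref{eq:T} and integrating gives \eqref{eq:test} again.
\end{remark}

\section{Results for a Two-Sensor Network}
\label{sec:results}
The inequality $B_H\ge B_L$ can be strict. Take the Gaussian model with $m=n=2$, $\sigma=1$ and $c=0.06$. Let every entry of $P$ equal $\rho/2$, where $0<\rho<1$, and let
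\[
\mu_1(1)-\mu_2(1)=1.6,\qquad \mu_1(2)-\mu_2(2)=1.2.
\]
For a target that starts inside the network, every argument of $h$ in \eqref{eq:B} is $\bpi=(\rho/2,\rho/2)$, so $B_h=h(\bpi)/(1-\rho)$. From \eqref{eq:T},
\[
t_0/\rho=Q(1)\approx0.1587,\qquad t_1/\rho=Q(0.6)\approx0.2743,\qquad t_2/\rho=Q(0.8)\approx0.2119.
\]
Therefore
\[
H(\bpi)/\rho=\min\{Q(0.6),\ c+Q(0.8),\ 2c+Q(1)\}=c+Q(0.8)\approx0.2719.
\]
Consider the policy that always activates sensor $1$ alone and picks the location with the nearer mean. It pays $c+Q(0.8)$ on average for each step that the target spends inside the network. The expected number of such steps is $\rho/(1-\rho)$, so this policy attains the bound and $J^*=B_H$.

To evaluate \eqref{eq:L}, put $\emb{\lambda}=(\lambda,1-\lambda)$. Since $t_2-t_0<c\rho$, the second summand is $(1-\lambda)t_2$. The objective has slope $t_1-t_2>0$ up to $\lambda^*=c\rho/(t_1-t_0)\approx0.519$, and slope $t_0-t_2<0$ beyond it. Hence
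\[
L(\bpi)/\rho=\lambda^*Q(0.6)+(1-\lambda^*)Q(0.8)\approx0.2442.
\]
The linear programming bound thus falls about $10\%$ short of the optimum. In this example the previous location says nothing about the next one, so conditioning on it loses nothing. We do not claim that $B_H$ is exact in general.

\section{Conclusions}
\label{sec:conclusions}
We proved both lower bounds of \cite{avf} for every initial law and every positive energy cost, using no belief updates, Bellman equations or structural results for POMDPs. For finitely many locations, white Gaussian noise and Hamming cost, counting the active sensors takes the place of the weighted per-sensor decomposition. It uses the same $n+1$ error quantities per location, replaces each linear program by a sort, and gives a bound that is at least as large. The bound still grants the controller the previous location and, in each error estimate, all sensors but at most one. It may therefore remain loose when few sensors are active, and improving it cheaply in that regime is left open.

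\end{document}
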